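# When Do Quantum Strategies Matter?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask which finite two-player games of private information can be affected by entanglement. An *expansion* of a game gives the players extra signals that change none of their beliefs, of any order, about the underlying state. Take any no-signalling equilibrium that is not a correlated equilibrium outcome and that is *noisy*, meaning that every pair of actions permitted by its marginals has positive probability. We construct an expansion in which this outcome is an exact quantum equilibrium but is still not a correlated equilibrium outcome. It follows that, for generic payoffs, entanglement improves on correlated equilibrium in some expansion if and only if some no-signalling equilibrium improves on it in the original game. For teams no genericity is needed. A team's rational payoff function admits a quantum advantage under some information structure if and only if it fails a generalized supermodularity condition. Unless P = NP, this is exactly when the classical team problem is NP-hard.

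## 1. Introduction.

Dahl and Landsburg [DL] showed that players with private information can use entangled coins to reach equilibria that no classical correlating device supports. Many such examples are now known ([LaM], [BL], [AFRSW], [AMP]), including some that need only separable states [WSW]. Typically the author starts from a quantum correlation and designs payoffs to reward it.

An economist starts from the other end. The payoffs are given by a market. She has some idea of what the players believe, but she does not know every signal they see. She wants to know whether quantum technology can matter in *this* market.

There is one obvious obstruction. Entanglement transmits no information, so every quantum equilibrium is a *no-signalling equilibrium*: a rule for recommending actions that both players are willing to obey, and that tells neither anything about the state. If no such rule improves on the correlated equilibria, then entanglement cannot either. In a fixed game the converse is false [LPSW]. Nor can there be a simple criterion, because even with common interests the best quantum payoff is uncomputable [JNVWY].

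The picture changes if we fix the players' beliefs rather than their signals. Call a game an *expansion* of **G** if it adds signals that leave all beliefs about the state, and all beliefs about those beliefs, unchanged. Then the obvious obstruction is, generically, the only one. We prove the following for finite two-player games.

- Every noisy no-signalling equilibrium that is not a correlated equilibrium outcome is an exact quantum equilibrium outcome of some expansion in which it is still not a correlated equilibrium outcome. The players need only finitely many maximally entangled pairs of coins (Theorem 4.3 and Corollary 4.4).

- Add to each player's payoff a generic function of his own signal and action, and fix a continuous objective such as joint profit. Entanglement beats every correlated equilibrium in some expansion if and only if a no-signalling equilibrium beats every correlated equilibrium of the original game. For a linear objective, this is a comparison of two linear programs (Theorem 8.3).

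- For a team with payoffs in $[0,1]$ and at most $k$ actions per player, suppose that no-signalling devices gain $\Delta>0$ over classical play. Then in some expansion entanglement gains at least a constant times $\Delta/(k^2\log(k/\Delta))$ (Theorem 9.1). This leads to a classification of all rational team payoff functions (Theorem 9.3).

The closest earlier classification is that of Deshpande and Kulkarni [DK], who settle 256 families of team problems with binary states, signals and actions. For constraint satisfaction problems, where only perfect play counts, quantum advantage has been related to computational complexity in [AKS], [BuZ] and [C]. Those results involve neither expected payoffs nor incentives.

Our proof borrows its bases, and the hypercontractive estimate that goes with them, from the Khot–Vishnoi game ([KV], [KRT], [BRSW]). Attaching a list of independent samples to such a game is the idea behind Raghavendra's dictatorship tests [R]. Maximal correlation was used to study no-signalling boxes in [BG]. The new ingredients are a correction to the lists that makes the quantum equilibrium exact, and a descent argument that works for arbitrary payoffs.

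The paper is laid out as follows.

Section 2 explains the idea informally.

Sections 3 and 4 define the equilibrium concepts and state the main theorem.

Section 5 reduces the theorem to one proposition, whose quantum half is proved in Section 6 and whose classical half is proved in Section 7. One lemma is left to the appendix.

Sections 8 and 9 draw the consequences for generic games and for teams. Section 10 gives two examples.

## 2. Cats and Dogs, with Lists.

This section is informal, and no proof depends on it.

**Example 2.1.** In the cat/dog game of [DL], each player is asked one of two questions at random. The players win if their yes/no answers agree, unless both are asked about cats, in which case they must disagree. Classical players can win 75% of the time and entangled players about 85%.

Suppose Nature suggests an answer to each player. Each suggestion on its own is a fair coin flip, but the two together win 99% of the time. The suggestions reveal nothing about the other player's question. They also make entanglement pointless, since anyone can follow them.

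Now suppose Nature draws $n$ independent pairs of suggestions and gives each player his list of $n$, in scrambled order. The players would like to read corresponding entries. To help them, Nature attaches to the entries the vectors of an orthonormal basis, with corresponding entries getting nearly the same vector.

Entangled players measure in their bases and almost always select corresponding entries. Classical players, it turns out, almost never can. They must fall back on something like a majority vote over the list, and this wins only about 94% of the time.

**Remark 2.2.** Two things stand between this example and a theorem. First, when interests conflict, a player can exploit the rest of his list, or measure in another basis. Second, in a general game the loss from voting might not hurt.

We meet the first difficulty by adjusting the lists. We meet the second by repetition. If classical players can match the quantum outcome, then they do so with strictly less correlation than Nature supplied, and we can start again from their solution. If they could always keep up, they would in the limit need no extra signals at all.

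## 3. Three Kinds of Equilibrium.

**Definition 3.1.** A *game* **G** has a finite set of states $\Omega$ with a prior $\nu>0$. In state $\omega$, Player One receives a signal $x=x(\omega)$ and Player Two receives a signal $y=y(\omega)$. They choose actions $a\in A$ and $b\in B$ and receive payoffs $u_1(\omega,a,b)$ and $u_2(\omega,a,b)$. We fix $k\ge2$ with $|A|,|B|\le k$.

The games of private information in [DL] are those in which the two signals determine the state.

**Definition 3.2.** A *box* is a family $K_\omega$ of distributions on a finite set $S\times T$, whose first marginal depends on $\omega$ only through $x$ and whose second marginal depends on $\omega$ only through $y$.

An *outcome* is a box $P$ with $S=A$ and $T=B$. We write $p_x$ and $q_y$ for its marginals. It is *noisy* if $P_\omega(a,b)>0$ whenever $p_x(a)q_y(b)>0$.

For $0<\epsilon<1$ we set
$$P^\epsilon_\omega=(1-\epsilon)P_\omega+\epsilon\,p_x\otimes q_y .$$
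This is a noisy outcome with the same marginals as $P$.

**Definition 3.3.** An outcome $P$ is a *no-signalling equilibrium* if for all $x,a,a'$
$$\sum_{\omega:\,x(\omega)=x}\nu(\omega)\sum_b P_\omega(a,b)\big[u_1(\omega,a,b)-u_1(\omega,a',b)\big]\ge0, \tag{3.3.1}$$
and likewise for Player Two.

These are the belief-invariant Bayes correlated equilibria of [Liu] and [BM]; see also [F] and [LRS]. They form a polytope.

**Definition 3.4.** A *plan* is a map from a player's signals to his actions. A *correlated equilibrium* is a correlated equilibrium, in the sense of [A], of the game whose strategies are plans. That is, it is a distribution $m$ on pairs of plans $(f,g)$ such that for all $f,x,a'$
$$\sum_g m(f,g)\sum_{\omega:\,x(\omega)=x}\nu(\omega)\big[u_1(\omega,f(x),g(y))-u_1(\omega,a',g(y))\big]\ge0, \tag{3.4.1}$$
and likewise for Player Two. This is the classical benchmark used in [DL], [AFRSW] and [WSW].

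**Definition 3.5.** A *quantum strategy pair* consists of a state $\xi$ on a tensor product of two finite-dimensional Hilbert spaces, and a measurement for each signal of each player. A measurement for Player One is a family of positive semidefinite operators $(M_a)_{a\in A}$ on his space that sum to the identity, and similarly for Player Two. The state is independent of $\omega$.

The pair is a *quantum equilibrium* if neither player can gain by changing his measurements. All measurements are allowed as deviations.

## 4. Expansions.

**Definition 4.1.** Let $K$ be a box. In the *expansion* $\mathbf G[K]$, Nature draws $\omega$ from $\nu$ and then $(s,t)$ from $K_\omega$. Player One sees $(x,s)$ and Player Two sees $(y,t)$. Payoffs do not depend on $s$ or $t$.

The *outcome* of a strategy pair in $\mathbf G[K]$ is the distribution of $(a,b)$ given $\omega$.

**Remarks 4.2.** Given $x$, the signal $s$ is independent of $\omega$, and similarly for $y$ and $t$. By induction on the order of beliefs, an expansion leaves the players' hierarchies of beliefs about $\omega$ unchanged (see [Liu]). We note three further facts.

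a) The outcome of a quantum equilibrium of $\mathbf G[K]$ is a no-signalling equilibrium of **G**. Indeed, Player One's marginal depends only on $x$, and replacing $a$ by $a'$ at signal $x$ is an available deviation.

b) A correlated equilibrium of **G** remains one in $\mathbf G[K]$, with $s$ and $t$ ignored.

c) Every no-signalling equilibrium $P$ is a Nash equilibrium outcome of $\mathbf G[P]$.

By c), there is no difficulty in finding an expansion that achieves $P$. The difficulty is to find one that achieves it only for entangled players.

**Theorem 4.3.** *Let* **G** *be a finite two-player game and $\mathcal T$ a set of outcomes. Suppose that $\mathcal T$ contains a noisy no-signalling equilibrium, and that the closure of $\mathcal T$ contains no correlated equilibrium outcome of* **G**. *Then there is an expansion $\mathbf G[K]$ such that:*

a) *some quantum equilibrium of $\mathbf G[K]$, using finitely many pairs of coins in the state* **HH**+**TT**, *has its outcome in $\mathcal T$;*

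b) *no correlated equilibrium of $\mathbf G[K]$ has its outcome in $\mathcal T$.*

Taking $\mathcal T$ to be a single point gives:

**Corollary 4.4.** *Let $P$ be a noisy no-signalling equilibrium that is not a correlated equilibrium outcome of* **G**. *Then in some expansion, $P$ is a quantum equilibrium outcome and is not a correlated equilibrium outcome.*

**Remark 4.5.** The expansion is finite but can be very large. It may also help classical players; the theorem says only that it does not bring them into $\mathcal T$. We make no claim about games with three or more players.

## 5. Schemes.

We need a way to measure how far an equilibrium of an expansion is from being a correlated equilibrium of **G**.

**Definition 5.1.** Let $\mu$ be a distribution on $A\times B$ with marginals $p$ and $q$. Its *maximal correlation* $\rho(\mu)\in[0,1]$ is the largest value of $E[\phi(a)\psi(b)]$ over functions $\phi,\psi$ of mean zero and variance at most one.

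Two properties are immediate:
$$|\mu(a,b)-p(a)q(b)|\le\rho(\mu), \tag{5.1.1}$$
$$\rho\text{ is convex on the set of distributions with marginals }p,q. \tag{5.1.2}$$
By (5.1.2), if $\mu\ge c\,p\otimes q$ then $\rho(\mu)\le1-c$. In particular $\rho(P_\omega)<1$ when $P$ is noisy.

We put $h(\rho)=\rho/(1-\rho)$. On $[0,1)$ this function is convex and increasing, and $h(\rho)\ge\rho$.

**Definition 5.2.** A *scheme* $\sigma$ consists of a distribution $\pi$ on a finite set of pairs $(i,j)$, and a noisy outcome $Q^{ij}$ for each pair in its support. We require two things.

a) The marginals of $Q^{ij}_\omega$ have the form $p^i_x$ and $q^j_y$.

b) For all $i,x,a,a'$,
$$\sum_j\pi(i,j)\sum_{\omega:\,x(\omega)=x}\nu(\omega)\sum_bQ^{ij}_\omega(a,b)\big[u_1(\omega,a,b)-u_1(\omega,a',b)\big]\ge0, \tag{5.2.1}$$
and likewise for Player Two.

The *outcome* of $\sigma$ is $\sum\pi(i,j)Q^{ij}$. Its *index* is
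$$\Phi(\sigma)=\sum_{i,j,\omega}\pi(i,j)\,\nu(\omega)\,h\big(\rho(Q^{ij}_\omega)\big).$$

Think of $i$ and $j$ as private messages from an ordinary correlating device, followed by recommendations from a box. The index charges only for the box. A noisy no-signalling equilibrium is a scheme with a single pair of messages.

**Lemma 5.3.** *If $\Phi(\sigma_n)\to0$, then a subsequence of the outcomes of the $\sigma_n$ converges to a correlated equilibrium outcome of* **G**.

**Proof.** Given a scheme, draw $(i,j)$ from $\pi$. Then draw all the values $f(x)$ and $g(y)$ independently from $p^i_x$ and $q^j_y$. This gives a distribution $m$ on pairs of plans, with outcome $\sum\pi(i,j)\,p^i_x\otimes q^j_y$. By (5.1.1), this is within $O(\Phi)$ of the outcome of the scheme. The implied constants depend only on **G**.

Fix $f,x,a'$ and put $a=f(x)$. The left side of (3.4.1) is a sum over $i$. Its $i$th term is the left side of (5.2.1), with $Q^{ij}_\omega$ replaced by $p^i_x\otimes q^j_y$, multiplied by
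$$\prod_{x'\ne x}p^i_{x'}(f(x'))\in[0,1].$$
By (5.1.1) and (5.2.1), the sum is at least $-O(\Phi)$. The same holds for Player Two. So any limit point of the distributions $m$ is a correlated equilibrium. ∎

**Proposition 5.4.** *Let $\sigma$ be a scheme with $\Phi(\sigma)>0$. There is an expansion $\mathbf G[K]$ such that:*

a) *the outcome of $\sigma$ is the outcome of a quantum equilibrium of $\mathbf G[K]$ that uses finitely many pairs of coins in the state* **HH**+**TT**;

b) *the outcome of every correlated equilibrium of $\mathbf G[K]$ is the outcome of a scheme of index at most $\big(1-\frac1{5k^2}\big)\Phi(\sigma)$.*

We prove this in Sections 6 and 7.

**Proof of Theorem 4.3.** Let $\Phi_0$ be the infimum of the indices of schemes with outcome in $\mathcal T$. It is finite, because $\mathcal T$ contains a noisy no-signalling equilibrium. It is positive by Lemma 5.3.

Choose a scheme $\sigma$ with outcome in $\mathcal T$ such that $\big(1-\frac1{5k^2}\big)\Phi(\sigma)<\Phi_0$, and apply Proposition 5.4. The quantum outcome lies in $\mathcal T$. Every correlated equilibrium outcome belongs to a scheme of index less than $\Phi_0$, and so lies outside $\mathcal T$. ∎

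## 6. The Quantum Equilibrium.

The players' measurements will sometimes fail to select corresponding entries. With independent lists, this would make a player's beliefs depend slightly on the composition of his whole list, which is enough to upset an equilibrium with ties. The next lemma cancels the effect exactly.

**Lemma 6.1.** *Let $\mu$ be a distribution on $A\times B$ with marginals $p,q$. Suppose that the ratio $D(a,b)=\mu(a,b)/(p(a)q(b))$ lies in $[D_0,D_1]$, with $D_0>0$, wherever it is defined. Let $0<c\le(D_0/D_1)^2$ and $0<\gamma<1$, and put $\tau=1/(1+\gamma c)$.*

*For every $n$ there is a distribution $\Lambda=(1-\gamma)\mu^{\otimes n}+\gamma\Lambda'$ on pairs of lists $(\alpha,\beta)\in A^n\times B^n$, where $\Lambda'$ has marginals $p^{\otimes n}$ and $q^{\otimes n}$, such that under $\Lambda$, for every position $l$ and every $b$,*
$$\tau\Pr(\beta_l=b\mid\alpha)+\frac{1-\tau}{n}\sum_{l'}\Pr(\beta_{l'}=b\mid\alpha)=\mu(b\mid\alpha_l). \tag{6.1.1}$$
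*The same identity holds with the roles of the lists exchanged.*

**Proof.** Draw $(\alpha,\beta)$ from $\mu^{\otimes n}$. Let $\hat p$ and $\hat q$ be the empirical distributions of the two lists, and put $N=\hat p\otimes\hat q$. Let $T$ be the conditional expectation, given $(\hat p,\hat q)$, of the empirical distribution of the pairs $(\alpha_l,\beta_l)$.

We claim that $T\ge cN$. Fix lists $\alpha^0,\beta^0$ with empirical distributions $\hat p,\hat q$. Up to order, the pairs are distributed as $(\alpha^0_l,\beta^0_{\kappa(l)})$, where the permutation $\kappa$ has probability proportional to $\prod_lD(\alpha^0_l,\beta^0_{\kappa(l)})$. Exchanging two values of $\kappa$ multiplies this weight by at least $c$. Hence $\Pr(\kappa(l)=l')\ge c\Pr(\kappa(l)=l'')$ for all $l,l',l''$. Averaging over $l''$ gives $\Pr(\kappa(l)=l')\ge c/n$, and the claim follows.

Thus $T'=T+c(T-N)$ is nonnegative, with marginals $\hat p$ and $\hat q$. The polytope of nonnegative matrices with given integer row and column sums has integer vertices. So $nT'$ is the mean of a random integer table with margins $n\hat p$ and $n\hat q$. Define $\Lambda'$ by drawing $(\hat p,\hat q)$ as before, drawing such a table, and listing its $n$ pairs in uniformly random order. Then $(\alpha,\hat q)$ has the same law under $\Lambda'$ as under $\mu^{\otimes n}$, and so does $(\hat p,\beta)$.

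Under $\Lambda$, given $(\hat p,\hat q)$, the pairs are exchangeable and their expected empirical distribution is $T''=T+\gamma c(T-N)$. Therefore
$$\Pr(\beta_l=b\mid\alpha,\hat q)=T''(\alpha_l,b)/\hat p(\alpha_l),$$
and the average of this over $l$ is $\hat q(b)$.

By the choice of $\tau$, we have $\tau T''+(1-\tau)N=T$. So if we condition on $\hat q$ as well as $\alpha$, the left side of (6.1.1) equals $T(\alpha_l,b)/\hat p(\alpha_l)$. This is $\Pr(\beta_l=b\mid\alpha,\hat q)$ computed under $\mu^{\otimes n}$. Averaging over $\hat q$ gives (6.1.1). The construction is symmetric in the two lists. ∎

**Notation 6.2.** Let $L=\mathbb F_2^\ell$ and $n=2^\ell$. We index list positions by $L$. For $l\in L$, define $\chi_l\in\{\pm1\}^L$ by $\chi_l(e)=(-1)^{l\cdot e}$. Under coordinatewise multiplication the $\chi_l$ form a subgroup $H$, with $\chi_l\chi_{l'}=\chi_{l+l'}$.

For $z\in\{\pm1\}^L$, let $[z]$ be the orthogonal projection of $\mathbb C^L$ onto the line through $z$. The vectors $z\chi_l$ are mutually orthogonal, so $\sum_l[z\chi_l]=I$.

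**Construction 6.3.** Fix a scheme $\sigma$. Its outcomes $Q^{ij}$ are noisy and finite in number, so a single $c$ serves in Lemma 6.1 for all the $Q^{ij}_\omega$. The parameters $\gamma$ and $\ell$ will be chosen in Section 7. Put $r=\sqrt\tau<1$.

In state $\omega$, Nature does the following.

a) She draws $(i,j)$ from $\pi$.

b) She draws $(\alpha,\beta)$ from the distribution $\Lambda$ of Lemma 6.1, with $\mu=Q^{ij}_\omega$.

c) Independently, she draws $z$ uniformly from $\{\pm1\}^L$. She obtains $z'$ by flipping each coordinate of $z$ independently with probability $(1-r)/2$.

d) She sends the signals
$$s=\big(i,\ \{(z\chi_l,\alpha_l):l\in L\}\big),\qquad t=\big(j,\ \{(z'\chi_l,\beta_l):l\in L\}\big).$$

The sets in d) are unordered. Player One learns the coset $zH$, with an action attached to each of its elements, but he is not told which element is $z$.

The law of $(i,z,\alpha)$ depends on $\omega$ only through $x$, and the law of $(j,z',\beta)$ only through $y$. So this defines a box $K$.

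**Proof of 5.4 a).** The players share $\ell$ pairs of coins in the state **HH**+**TT**, that is, the maximally entangled state on $\mathbb C^L\otimes\mathbb C^L$. They use the measurements
$$E_a=\sum_{l:\,\alpha_l=a}[z\chi_l],\qquad F_b=\sum_{l:\,\beta_l=b}[z'\chi_l].$$
These depend only on $s$ and $t$ respectively, and their matrices are real and symmetric. If Player One instead uses any measurement $(M_{a'})$, then given the signals, the pair $(a',b)$ has probability $\operatorname{tr}(M_{a'}F_b)/n$.

The flips preserve the diagonal entries of $[z\chi_l]$ and, in expectation, multiply its other entries by $r^2=\tau$. Hence
$$E\big([z'\chi_l]\ \big|\ z\big)=\tau[z\chi_l]+(1-\tau)I/n .$$
Combining this with (6.1.1) gives
$$E\big(F_b\mid\omega,i,j,z,\alpha\big)=\sum_aQ^{ij}_\omega(b\mid a)\,E_a, \tag{6.3.1}$$
where the sum is over actions with $p^i_x(a)>0$. For all other actions $E_a=0$.

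Given $(x,i,z,\alpha)$, the pair $(\omega,j)$ has law $\nu(\omega\mid x)\pi(j\mid i)$. So Player One's expected payoff from $M$ at signal $(x,s)$ is
$$\frac1n\sum_{a,a'}\operatorname{tr}(M_{a'}E_a)\,v(a,a'),$$
where
$$v(a,a')=\sum_{\omega,j,b}\nu(\omega\mid x)\,\pi(j\mid i)\,Q^{ij}_\omega(b\mid a)\,u_1(\omega,a',b).$$
The traces are nonnegative, and $v(a,a')\le v(a,a)$ by (5.2.1). The payoff is therefore at most $\frac1n\sum_a\operatorname{tr}(E_a)\,v(a,a)$, and $M=E$ attains this bound. The same argument applies to Player Two, so we have a quantum equilibrium.

Finally, $\operatorname{tr}(E_a)/n$ has mean $p^i_x(a)$ given $(\omega,i,j)$. By (6.3.1), the actions then have law $Q^{ij}_\omega$. So the outcome is that of $\sigma$. ∎

## 7. The Correlated Equilibria.

Classical players must compute their actions from the lists. The next lemma says that they lose correlation in doing so, unless both rely heavily on a common position. Put
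$$\delta=\frac1{2k^2},\qquad\rho^-=\rho-\delta\rho(1-\rho).$$

**Lemma 7.1.** *Let $\mu$ have marginals $p,q$ and maximal correlation $\rho$. For all sufficiently small $\epsilon>0$, depending only on $\mu$ and $k$, the following holds for every $n$.*

*To each function $f:A^n\to A$ one can assign a set $S(f)$ of at most $k/\epsilon^2$ positions. The set depends only on $f$, $p$ and $\epsilon$, and permuting the arguments of $f$ permutes it accordingly. There is a similar assignment for functions $g:B^n\to B$. If $R$ is the maximal correlation of $(f(\alpha),g(\beta))$ under $\mu^{\otimes n}$, then:*

a) $R\le\rho$;

b) *if $S(f)\cap S(g)=\emptyset$, then $R\le\rho^-+2\sqrt\epsilon$.*

The proof is in the appendix. We will also use the hypercontractive inequality of Bonami and Beckner in its two-set form ([O], Chapters 9 and 10). For $z,z'$ as in 6.3 and sets $U,U'$ of uniform measure at most $\eta$, it says that
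$$\Pr(z\in U,\ z'\in U')\le\eta^{2/(1+r)}. \tag{7.1.1}$$

**Proof of 5.4 b).** Let $m$ be a correlated equilibrium of $\mathbf G[K]$. It draws a pair of plans $(f,g)$, where $f$ is a function of $(x,s)$ and $g$ is a function of $(y,t)$.

*Step 1: The new scheme.* Take as messages
$$i'=(f,\,i,\,zH),\qquad j'=(g,\,j,\,z'H).$$
The pair $(i',j')$ is independent of $\omega$. Let $Q^{i'j'}_\omega$ be the law of the two actions given $\omega$, $i'$ and $j'$.

Conditional on $(\omega,f,g,i,j,z,z')$, the actions attached to the elements of $zH$ are independent draws from $p^i_x$. So the law of Player One's action depends only on $(i',x)$, and similarly for Player Two. This is 5.2 a).

Since $\Lambda\ge(1-\gamma)\mu^{\otimes n}$ and $Q^{ij}$ is noisy, any two lists that are possible separately are possible together. So $Q^{i'j'}$ is noisy.

Player One knows $i'$ when he acts. He could therefore switch from $a$ to $a'$ exactly when his message is $i'$ and his original signal is $x$. Such a switch is not profitable, which is 5.2 b).

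Thus we have a scheme $\sigma'$ with the same outcome as $m$.

*Step 2: Reduction to independent lists.* Fix $f,g,i,j,\omega$, and put $\mu=Q^{ij}_\omega$ and $\rho=\rho(\mu)$. Let $\bar\rho<1$ be the largest maximal correlation occurring in $\sigma$.

For each $z$, Player One's action is a function $f_z(\alpha)$ of his list. Define $g_{z'}(\beta)$ similarly. Let $R=R(z,z')$ be their maximal correlation under $\mu^{\otimes n}$. By (5.1.2), their maximal correlation under $\Lambda$ is at most $(1-\gamma)R+\gamma$.

The distribution $Q^{i'j'}_\omega$ is a mixture of these laws, over $z$ and $z'$ in the two given cosets, and they all have the same marginals. We use (5.1.2), the convexity of $h$, and $R\le\bar\rho$. Averaging over the cosets gives
$$E\,h\big(\rho(Q^{i'j'}_\omega)\big)\le E\,h\big((1-\gamma)R+\gamma\big)\le E\,h(R)+\frac{\gamma}{(1-\gamma)(1-\bar\rho)}. \tag{7.2.1}$$

*Step 3: Common positions are rare.* Choose $\epsilon$ small enough that Lemma 7.1 applies to all the $Q^{ij}_\omega$.

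For $e\in L$, replacing $z$ by $z\chi_e$ and the list $(\alpha_l)$ by $(\alpha_{l+e})$ leaves the signal $s$ unchanged. Hence $l\in S(f_{z\chi_e})$ if and only if $l+e\in S(f_z)$.

It follows that the sets $U_l=\{z:l\in S(f_z)\}$ all have the same measure. Their measures sum to $E|S(f_z)|\le k/\epsilon^2$, so each is at most $k/(\epsilon^2n)$. The same holds for Player Two. By (7.1.1),
$$\Pr\big(S(f_z)\cap S(g_{z'})\ne\emptyset\big)\le n\Big(\frac{k}{\epsilon^2n}\Big)^{2/(1+r)}=:\zeta_n .$$
Since $r<1$, we have $\zeta_n\to0$. This bound does not depend on $f$ or $g$.

*Step 4: The index falls.* A direct calculation gives
$$h(\rho^-)=\Big(1-\frac{\delta}{1+\delta\rho}\Big)h(\rho)\le\Big(1-\frac1{4k^2}\Big)h(\rho).$$
On $[0,\bar\rho]$ the function $h$ has Lipschitz constant $(1-\bar\rho)^{-2}$. So Lemma 7.1 and Step 3 give
$$E\,h(R)\le\Big(1-\frac1{4k^2}\Big)h(\rho)+\frac{2\sqrt\epsilon}{(1-\bar\rho)^2}+\zeta_n\,h(\bar\rho).$$
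Substitute this in (7.2.1) and average over $f,g,i,j,\omega$:
$$\Phi(\sigma')\le\Big(1-\frac1{4k^2}\Big)\Phi(\sigma)+\frac{2\sqrt\epsilon}{(1-\bar\rho)^2}+\frac{\gamma}{(1-\gamma)(1-\bar\rho)}+\zeta_n\,h(\bar\rho).$$
Choose $\epsilon$, then $\gamma$, and then $n=2^\ell$, so that the last three terms total at most $\Phi(\sigma)/(20k^2)$. None of these choices depends on $m$. ∎

This completes the proofs of Proposition 5.4 and Theorem 4.3.

## 8. Generic Games.

For almost all payoffs, the restriction to noisy equilibria costs nothing.

**Definition 8.1.** A game is *regular* if its noisy no-signalling equilibria are dense among all its no-signalling equilibria.

Given vectors $c=(c_1,c_2)$, let $\mathbf G_c$ be the game with payoffs
$$u_1(\omega,a,b)+c_1(x,a),\qquad u_2(\omega,a,b)+c_2(y,b).$$
We think of $c$ as a schedule of private costs and benefits.

**Proposition 8.2.** *For every* **G**, *the game $\mathbf G_c$ is regular for all $c$ outside the zero set of some nonzero polynomial.*

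**Proof.** We use a generic continuity argument in the manner of [BZ]. Let $\mathcal D(c)$ be the set of noisy no-signalling equilibria of $\mathbf G_c$. It is nonempty, since it contains the Nash equilibrium outcomes. For an outcome $P$, let $d_P(c)$ be the distance from $P$ to $\mathcal D(c)$.

Each $d_P$ is a semialgebraic function of $c$, so it is continuous outside a null set. Also $d_P(c)$ is 1-Lipschitz in $P$. Using a countable dense set of outcomes, we conclude that for almost every $c$, all the functions $d_P$ are continuous at $c$.

Fix such a $c$ and a no-signalling equilibrium $P$ of $\mathbf G_c$. Let $\bar u_1(x,a')$ be Player One's expected payoff in $\mathbf G_c$ from action $a'$ at signal $x$, when Player Two randomizes independently according to $q_y$. Define $\bar u_2$ similarly, and put $c^\epsilon=c-\epsilon\bar u$.

Consider Player One's expected payoff from $a'$, given the signal $x$ and the recommendation $a$. Under $P^\epsilon$ in $\mathbf G_{c^\epsilon}$, it is exactly $1-\epsilon$ times what it is under $P$ in $\mathbf G_c$. The same holds for Player Two. Hence $P^\epsilon\in\mathcal D(c^\epsilon)$. Letting $\epsilon\to0$ gives $d_P(c)=0$.

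So the set of $c$ for which $\mathbf G_c$ is not regular is null. It is also semialgebraic, by the Tarski–Seidenberg theorem. A null semialgebraic set lies in the zero set of a nonzero polynomial. ∎

Now let $W$ be a continuous function on outcomes. Let $V_{cl}$ be its maximum over the correlated equilibria of **G**, and $V_{ns}$ its maximum over the no-signalling equilibria.

**Theorem 8.3.** *For a regular finite two-player game, the following are equivalent.*

a) $V_{ns}>V_{cl}$.

b) *Some expansion has a quantum equilibrium at which $W$ is larger than at every correlated equilibrium of that expansion.*

*When they hold, the quantum equilibrium can be chosen with $W$ arbitrarily close to $V_{ns}$. The implication from* b) *to* a) *does not need regularity.*

**Proof.** Assume a), choose $v$ with $V_{cl}<v<V_{ns}$, and put $\mathcal T=\{W\ge v\}$. This set is closed and contains no correlated equilibrium outcome. By regularity it contains a noisy no-signalling equilibrium. Theorem 4.3 now gives b), with $W\ge v$.

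Assume b). The quantum equilibrium has $W\le V_{ns}$ by 4.2 a). Some correlated equilibrium of the expansion has $W=V_{cl}$ by 4.2 b). So a) holds. ∎

**Remark 8.4.** The same argument gives Pareto improvements. Suppose that in a regular game some no-signalling equilibrium pays the players more than $v_1$ and $v_2$, while no correlated equilibrium pays them at least $v_1$ and $v_2$. Take $\mathcal T$ to be the set of outcomes paying at least $v_1$ and $v_2$. Then in some expansion entangled players can secure these payoffs in equilibrium, and classical players cannot.

## 9. Teams.

A *team* is a game with $u_1=u_2$. Here $V_{cl}$ is the best expected payoff of a pair of plans, and $V_{ns}$ is the best expected payoff of an outcome. Incentives impose no constraint, because an optimum is automatically an equilibrium. The same is true of the best measurements on a given quantum state.

**Theorem 9.1.** *Let* **G** *be a two-player team with payoffs in $[0,1]$, and let $\Delta=V_{ns}-V_{cl}$. In no expansion does entanglement raise the optimal payoff by more than $\Delta$. If $\Delta>0$, then in some expansion it raises the optimal payoff by at least*
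$$\frac{\Delta}{2N},\qquad\text{where } N=\Big\lceil 5k^2\ln\frac{8\sqrt k}{\Delta^2}\Big\rceil .$$

**Proof.** In any expansion, quantum players get at most $V_{ns}$ and classical players get at least $V_{cl}$. This proves the first statement.

For the second, we use schemes for the game in which both payoffs are replaced by zero. Then (5.2.1) is vacuous, and every pair of plans is a correlated equilibrium. We evaluate outcomes with the team's true payoff $u$.

If $\mu$ has marginals $p,q$, then the expectations of $u(\omega,\cdot,\cdot)$ under $\mu$ and under $p\otimes q$ differ by at most
$$\sum_{a_0}\big|\operatorname{Cov}_\mu\big(1_{a=a_0},\,u(\omega,a_0,b)\big)\big|\le\frac{\rho(\mu)}2\sum_{a_0}\sqrt{p(a_0)}\le\frac{\sqrt k}2\,\rho(\mu).$$
So a scheme of index $\Phi$ pays at most $V_{cl}+\sqrt k\,\Phi/2$.

Let $P$ be an optimal outcome, and let $\sigma_0$ be the scheme $P^{\Delta/4}$. It pays at least $V_{ns}-\Delta/4$ and has index at most $4/\Delta$.

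Given $\sigma_t$, form its expansion as in Proposition 5.4. Let $\sigma_{t+1}$ be the scheme supplied by 5.4 b) for an optimal pair of plans in that expansion. There, entangled players can earn the payoff of $\sigma_t$, while the classical optimum is the payoff of $\sigma_{t+1}$.

Stop after $N$ steps, or earlier if the index reaches zero. The last index is at most
$$\frac4\Delta\,e^{-N/(5k^2)}\le\frac{\Delta}{2\sqrt k},$$
so the last scheme pays at most $V_{cl}+\Delta/4$. The payoff has fallen by at least $\Delta/2$ in at most $N$ steps. At some step it fell by at least $\Delta/(2N)$. ∎

We can now let the beliefs vary too, and classify payoff functions.

**Definition 9.2.** Let $\Theta$ be finite and let $w:\Theta\times A\times B\to\mathbb Q$. A *team over $w$* is any team with payoff $w(\theta(\omega),a,b)$ for some map $\theta:\Omega\to\Theta$. The states, prior and signals are arbitrary.

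We say that $w$ *admits compromise* if there is a random pair of symmetric maps $m_1:A^2\to A$ and $m_2:B^2\to B$ such that for all $\theta,a,a',b,b'$
$$E\,w\big(\theta,m_1(a,a'),m_2(b,b')\big)\ge\tfrac12\big[w(\theta,a,b)+w(\theta,a',b')\big].$$

This is a finite system of linear inequalities in the distribution of $(m_1,m_2)$. Supermodular payoffs satisfy it: toss a fair coin, and let both maps be "max" or both be "min".

**Theorem 9.3.** *The following are equivalent.*

a) *Entanglement raises the optimal payoff of no team over $w$.*

b) *$V_{ns}=V_{cl}$ for every team over $w$.*

c) *$w$ admits compromise.*

*If these hold, the optimal classical payoff of a team over $w$ with rational prior can be computed in polynomial time. Otherwise, computing it is NP-hard.*

**Proof.** An expansion of a team over $w$ is again a team over $w$. So a) and b) are equivalent by Theorem 9.1, after rescaling payoffs.

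For the rest we quote the dichotomy for finite-valued constraint satisfaction ([TZ], Theorems 4 and 6, building on [KTZ]). Let $\Gamma$ be a finite set of rational cost functions on a finite domain. Consider minimizing a nonnegatively weighted sum of functions from $\Gamma$ applied to variables. The *basic linear relaxation* chooses a distribution for each variable, and a joint distribution for the variables of each term, with consistent marginals.

The theorem says that this relaxation is exact on all instances if and only if $\Gamma$ has a binary symmetric fractional polymorphism. That means a random symmetric binary operation on the domain which, applied coordinatewise to any two arguments of a function in $\Gamma$, gives expected cost at most their average cost. If there is none, the minimization problem is NP-hard.

Take the domain $A\times B$ and the cost functions
$$\big((a,b'),(a',b)\big)\mapsto-w(\theta,a,b),\qquad\theta\in\Theta .$$
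An instance defines a team with one state for each term. The prior is proportional to the weights, and the two signals are the two variables of the term. Assignments correspond to pairs of plans, and each solution of the relaxation gives an outcome of the same value, up to sign and scale. So b) implies that the relaxation is exact.

Conversely, a team with rational prior is an instance with one variable for each signal of each player. Every outcome gives a solution of the relaxation, by fixing the unused coordinates. So exactness implies b) for rational priors, and then for all priors by continuity.

Finally, a pair $(m_1,m_2)$ defines a symmetric operation on $A\times B$. A symmetric operation on $A\times B$ defines a pair $(m_1,m_2)$, by fixing the unused coordinates and projecting. Under these correspondences, the fractional polymorphism inequality is c). The complexity statements follow. ∎

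## 10. Examples.

**Example 10.1: The Airlines.** In the pricing game of [DL], two firms receive independent, equally likely signals **N** or **P**, and choose a low price **L** or a high price **H**. A firm's payoffs, with its own price listed first, are:

| | **LL** | **LH** | **HL** | **HH** |
|---|---|---|---|---|
| both signals are **N** | 1 | 50 | 0 | 0 |
| otherwise | 20 | 50 | 0 | 60 |

The only correlated equilibrium has both firms always charging **L**, for 15.25 each [DL]. The quantum equilibrium reported there pays about 33.83.

Consider the following outcome. A firm with signal **P** is told **H**. A firm with signal **N** is told **H** or **L** with equal probability, and if both have **N** they are told opposite prices. Each firm earns 42.5.

The expected gain from charging **H** rather than **L** is:

- $(-1+10)/2$ for an **N** firm told **H**;
- $(-50+10)/2$ for an **N** firm told **L**;
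- $(-5+10)/2$ for a **P** firm.

So every recommendation is strictly optimal, and remains so when a little noise is added as in 3.2. By Theorem 4.3, there is an expansion in which entangled firms sustain an average profit of at least 42, and no correlated equilibrium does.

**Example 10.2: Why Noise Is Needed.** Give each player in the cat/dog game a third action, "pass", which pays him 0. A player who answers gets 0 if the other also answers and they win, and gets $-1$ otherwise. Let $W$ be the probability that both answer.

Since passing is always available, in any equilibrium the players either both pass or both answer and win. The box that always wins, with uniformly random answers, gives $V_{ns}=1$. A pair of plans that never loses must always pass, because if a player answers one question then all four questions must be answered, and no answers win in every state. So $V_{cl}=0$.

Nevertheless, entanglement helps in no expansion. We adapt an argument from [CHTW]. Take a quantum equilibrium of an expansion, and realize its statistics by projective measurements on a pure state $\xi$. To each signal attach the vector
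$$d=(E_{\rm yes}-E_{\rm no})\,\xi,$$
where the projections act on that player's factor. This vector is zero exactly when the player always passes at that signal.

In every state, each player's action determines the other's. So the two players' vectors are equal when the answers must agree, and opposite when they must disagree.

Choose a real linear functional that vanishes on none of the nonzero vectors. Let each player answer according to its sign on his vector, and pass if his vector is zero. These plans never lose, so they form a Nash equilibrium, and their $W$ is at least the quantum one.

Thus regularity cannot be dropped from Theorem 8.3, nor noisiness from Theorem 4.3.

## Appendix: Proof of Lemma 7.1.

We work on the supports of $p$ and $q$. All norms are $L^2$ norms.

**The sets $S(f)$.** Let $\mathcal V_f$ be the space of mean-zero functions of $f(\alpha)$. Its dimension is less than $k$. For $\phi\in\mathcal V_f$, put $\phi_l=E(\phi\mid\alpha_l)$. These functions are mutually orthogonal, and $\sum_l\|\phi_l\|^2\le\|\phi\|^2$.

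Let $S(f)$ be the set of positions $l$ such that $\|\phi_l\|\ge\epsilon$ for some unit vector $\phi\in\mathcal V_f$. For such an $l$, the sum of $\|\phi_l\|^2$ over an orthonormal basis of $\mathcal V_f$ is at least $\epsilon^2$. Hence $|S(f)|\le k/\epsilon^2$. The definition clearly commutes with permutations of the positions. Define $S(g)$ in the same way.

**Part a).** This is Witsenhausen's inequality [W], and we recall the proof because we need its terms. If either $\mathcal V_f$ or $\mathcal V_g$ is zero, then $R=0$ and there is nothing to prove. Otherwise let $\phi\in\mathcal V_f$ and $\psi\in\mathcal V_g$ be unit vectors.

Write $\phi=\sum_{J\ne\emptyset}\phi_J$ for the orthogonal (Hoeffding) decomposition. Here $\phi_J$ depends only on the positions in $J$ and has mean zero in each of them, and $\phi_{\{l\}}=\phi_l$. Decompose $\psi$ likewise.

Under $\mu^{\otimes n}$, terms with different $J$ are uncorrelated. The conditional expectation operator of $\mu$ has norm $\rho$ on mean-zero functions, so its $|J|$-fold tensor power has norm $\rho^{|J|}$. Therefore
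$$E[\phi\psi]\le\sum_{J\neq\emptyset}\rho^{|J|}\,\|\phi_J\|\,\|\psi_J\|. \tag{A.1}$$
By Cauchy–Schwarz, this is at most $\rho$.

**Part b).** Suppose $S(f)$ and $S(g)$ are disjoint, and take $\epsilon<1$. Call a position *light* if both $\|\phi_l\|^2<\epsilon$ and $\|\psi_l\|^2<\epsilon$.

If $\|\phi_l\|^2\ge\epsilon$, then $l\in S(f)$. So $l\notin S(g)$ and $\|\psi_l\|<\epsilon$, which gives $\|\phi_l\|\|\psi_l\|\le\sqrt\epsilon\,\|\phi_l\|^2$. The same holds with $\phi$ and $\psi$ exchanged. So the singletons that are not light contribute at most $2\sqrt\epsilon$ to (A.1).

Let $Z=\sum_{l\text{ light}}\phi_l$ and $\lambda=\|Z\|$. Define $\lambda'$ similarly from $\psi$. We claim that, if $\epsilon$ is small enough,
$$\lambda^2\le1-\delta\quad\text{and}\quad\lambda'^2\le1-\delta. \tag{A.2}$$
We prove the first inequality, and may assume $\lambda^2\ge1/2$. Since $E[Z\phi]=\lambda^2$,
$$E\big(Z/\lambda-\lambda\phi\big)^2=1-\lambda^2 .$$
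The variable $\lambda\phi$ takes at most $k$ values. So $1-\lambda^2$ is at least the mean squared distance from $Z/\lambda$ to some set of at most $k$ points.

The summands of $Z$ are independent and bounded by $\sqrt{\epsilon/p_*}$, where $p_*$ is the least positive value of $p$. By the Berry–Esseen theorem, the distribution function of $Z/\lambda$ is uniformly within $O(\sqrt{\epsilon/p_*})$ of the standard normal one.

The normal density is less than $2/5$. So $Z/\lambda$ lies within distance $t$ of the set with probability at most $4kt/5+o(1)$. Here $o(1)$ tends to zero with $\epsilon$, uniformly in $n$, $t$, $\phi$ and $\psi$. Therefore
$$1-\lambda^2\ge\int_0^{5/(4k)}2t\Big(1-\frac{4kt}5\Big)\,dt-o(1)=\frac{25}{48k^2}-o(1).$$
For small $\epsilon$ this exceeds $\delta=1/(2k^2)$, which proves (A.2).

The light singletons contribute at most $\rho\lambda\lambda'$ to (A.1). The sets with $|J|\ge2$ contribute at most
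$$\rho^2\sqrt{(1-\lambda^2)(1-\lambda'^2)}\le\rho^2(1-\lambda\lambda').$$
By (A.2), $\lambda\lambda'\le1-\delta$. Hence
$$E[\phi\psi]\le\rho^2+(\rho-\rho^2)(1-\delta)+2\sqrt\epsilon=\rho^-+2\sqrt\epsilon .\qquad∎$$
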